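\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\gen}{\epsilon_{\mathrm{gen}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qedwhite}{\hfill$\Box$}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Black-Box Overfitting:\\ The Price of Non-Gaussian Directions in Zeroth-Order Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the generalization error of \emph{Zeroth-order Stochastic Search} (ZoSS) depends on the smoothing parameter $\mu$ for convex, Lipschitz and smooth losses. The original stability analysis requires $\mu=O(1/n)$, where $n$ is the dataset size, and uses only a few moments of the search directions. We show that, among directions with i.i.d.\ symmetric coordinates and finite sixth moment, the requirement on $\mu$ can be dropped \emph{if and only if the directions are Gaussian}. Specifically, consider dimension $d\gtrsim n$, small step sizes with sum $\theta\gtrsim\log d$, and $\mu\le 1/(n+\sqrt d)$. With Gaussian directions the worst-case generalization error is of order $\theta/n$, as for SGD. With every other law it is of order $\theta/n+\min\{\varrho^2,\varrho\}$, where $\varrho=\mu\sqrt d\,\theta$. In particular, with two function evaluations per step, replacing Gaussian by uniform or Rademacher directions can raise the generalization error from $O(1/\sqrt n)$ to a constant, while the empirical risk is still minimized to accuracy $O(1/n)$. For the lower bound we construct a smooth convex loss on which the finite-difference bias evaluates a Boolean circuit and writes an error-correcting encoding of the dataset into the model. The construction also applies to coordinate-wise finite differences.
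\end{abstract}
\noindent\textbf{Keywords:} Generalization Error, Zeroth-Order Optimization, Lower Bounds, Smoothing Parameter

\section{Introduction}
Zeroth-order methods replace the gradient of a loss by finite differences of width $\mu$ along random directions. Common choices are Gaussian directions~\cite{NS,Duchi}, Rademacher directions as in SPSA~\cite{Spall}, and directions with uniform coordinates. Once normalized, all three give estimators that are exact in the mean on quadratics and have comparable variance. It is therefore natural to expect that they also generalize alike. We show that they do not, even for smooth convex losses.

The generalization analysis of these methods was initiated by Nikolakakis, Haddadpour, Kalogerias and Karbasi~\cite{NHKK}. They extended the stability bounds of Hardt et al.~\cite{HRS} from SGD to ZoSS. All of their generalization bounds for ZoSS assume
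\begin{equation}\label{eq:old}
\mu\lesssim \frac{L\,(1+\sqrt{d/K})}{\beta\, n\, d^{3/2}},
\end{equation}
where $L$ and $\beta$ are the Lipschitz and smoothness constants and $K$ is the number of directions per step. The reason is that the proof treats the finite-difference error as an adversarial perturbation which accumulates over time. That proof sees the directions only through a few moments, and a footnote in~\cite{NHKK} points out that its variance lemma has an analogue for uniform coordinates. The adversarial treatment looks wasteful, because the finite-difference error is a fixed function of the model, the example and the direction. We ask whether it can really cause overfitting, and how far~\eqref{eq:old} can be relaxed.

Subsequent work has given further upper bounds. Liu et al.~\cite{Liu} treat several direction laws and coordinate-wise estimators, again with $\mu$ proportional to $1/n$. Zeng and Lei~\cite{ZL} use a smoothed surrogate loss and allow $\mu\lesssim1/(d\sqrt n)$. Most recently, Zeng, Lei and Ying~\cite{ZLY} give a stability bound with no requirement on $\mu$, in a minimax setting, for central differences along directions uniform on a sphere. Separately, Ohzeki~\cite{Ohzeki} computes the mean of the Rademacher estimator on each Fourier mode and observes that it need not be a gradient field. We know of no earlier lower bound showing that any condition on $\mu$ is needed for generalization.

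Overfitting in convex learning has been established for empirical risk minimizers by Feldman~\cite{Feldman}, and for gradient descent on \emph{nonsmooth} losses in~\cite{AKL,SSK,Livni}. We borrow two ideas from these works. The first is a penalty, built from a code, that vanishes only on the training examples~\cite{Feldman}. The second is to encode the dataset in the iterate~\cite{SSK,Livni}. The mechanisms that move the iterate in~\cite{AKL,SSK,Livni} are unavailable for smooth losses, where gradient steps are nonexpansive. Here the iterate is moved by the finite-difference bias.

\paragraph{Notation.}
The dataset is $S=(z_1,\dots,z_n)$, the iterates are $W_0,\dots,W_T\in\RR^d$, and the deterministic step sizes are $\alpha_0,\dots,\alpha_{T-1}\ge0$. We write
\[
\theta_t\triangleq\sum_{s<t}\alpha_s,\qquad \theta\triangleq\theta_T,\qquad V\triangleq\sum_{t<T}\alpha_t^2,\qquad \varrho\triangleq\beta\mu\sqrt d\,\theta .
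\]
The coordinates of the directions have law $\nu$. The letters $c,C$ denote positive constants that depend only on $\nu$ and may change between occurrences; $\lesssim$ and $\asymp$ hide such constants. The norm $\|\cdot\|$ is Euclidean, and $\E_t$ is the expectation given the data and the first $t$ steps.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||l|l|c|}
\hline
\multicolumn{4}{|c|}{Requirements on the Smoothing Parameter}\\
\hline\hline
Source & Setting & Condition on $\mu$ & Shown necessary\\
\hline
Nikolakakis et al.~\cite{NHKK} & moment-based analysis & Eq.~\eqref{eq:old} & no\\
Liu et al.~\cite{Liu} & several estimators & $O(1/(nd))$ & no\\
Zeng and Lei~\cite{ZL} & surrogate loss & $O(1/(d\sqrt n))$ & no\\
Zeng et al.~\cite{ZLY} & sphere, central differences & none & --\\
\hline\hline
\textbf{This work} & Gaussian $\nu$ & none & --\\
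\textbf{This work} & every other admissible $\nu$ & $O\big(1/\sqrt{nd\min\{n,\theta\}}\big)$ & \textbf{yes}\\
\hline
\end{tabular}
\caption{Conditions on $\mu$ for $L=\beta=1$. Rows 2--4 are as reported in~\cite[Table 2]{ZLY}. The assumptions on losses and step sizes differ between rows; ours are those of Corollary~\ref{cor:sharp}.}\label{tab}
\end{table}

\subsection{Contributions}
Our results concern the final iterate on convex, $L$-Lipschitz and $\beta$-smooth losses, with forward or central differences and any $K\ge1$. Table~\ref{tab} compares them with earlier work.
\begin{itemize}
\item For \emph{every} non-Gaussian admissible law, we construct a loss with generalization error $\Omega(\min\{\beta\varrho^2,L\varrho\})$ in dimension linear in $n$ (Theorem~\ref{thm:lower}). This is our main result. It bounds the generalization error itself, and so it applies to any method of analysis.
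\item We prove an upper bound with the same dependence on $\mu$ and $d$ (Theorem~\ref{thm:upper}). For long runs with non-Gaussian directions, the factor $1/n$ in~\eqref{eq:old} is thus optimal, and the correct power of the dimension is $d^{-1/2}$.
\item For Gaussian directions we give a bound that is free of $\mu$ (Theorem~\ref{thm:gauss}). Together, the three theorems characterize the Gaussian law and give worst-case rates that are sharp up to constants (Corollary~\ref{cor:sharp}).
\end{itemize}

\section{Problem Statement}
The examples $z_i$ are i.i.d.\ with law $\mathcal D$. Every $f(\cdot,z):\RR^d\to\RR$ is convex, $L$-Lipschitz and $\beta$-smooth, and $f(w,\cdot)$ is integrable. With $R(w)\triangleq\E_{Z\sim\mathcal D}f(w,Z)$ and $R_S(w)\triangleq\frac1n\sum_if(w,z_i)$, the generalization error is
\[
\gen\triangleq\E\,[R(W_T)-R_S(W_T)].
\]
We write $\gen^*$ for the supremum of $|\gen|$ over all such pairs $(f,\mathcal D)$, with $n$, $d$ and the algorithm fixed. The benchmark is the bound $2L^2\theta/n$ for SGD with $\alpha_t\le2/\beta$~\cite{HRS}.

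We use two standard facts. First, if the outputs on any two datasets that differ in one entry satisfy $\E\|W_T-W_T'\|\le\Phi$, then $|\gen|\le L\Phi$~\cite{BE,HRS}. Second, gradients are co-coercive:
\begin{equation}\label{eq:coco}
\|\nabla f(w,z)-\nabla f(w',z)\|^2\le\beta\,\ip{\nabla f(w,z)-\nabla f(w',z)}{w-w'} .
\end{equation}

\section{ZoSS with General Directions}
Call a law $\nu$ on $\RR$ \emph{admissible} if it is symmetric, has variance one, and has a finite sixth moment. Let $m_4$ be its fourth moment. Starting from a fixed $W_0$, ZoSS performs the updates
\begin{equation}\label{eq:zoss}
W_{t+1}=W_t-\alpha_t\Delta_t,\qquad \Delta_t\triangleq\frac1K\sum_{k=1}^KD(W_t,z_{i_t},U_k^t)\,U_k^t .
\end{equation}
The indices $i_t$ are uniform on $\{1,\dots,n\}$, the directions are $U^t_k\sim\nu^{\otimes d}$, and all are independent. The difference quotient $D(w,z,U)$ is either
\[
\frac{f(w+\mu U,z)-f(w,z)}{\mu}\quad\text{(forward)}\qquad\text{or}\qquad\frac{f(w+\mu U,z)-f(w-\mu U,z)}{2\mu}\quad\text{(central)}.
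\]
The algorithm of~\cite{NHKK} is the forward scheme with Gaussian $\nu$. By symmetry, both estimators have mean $g(w,z)\triangleq\E[f(w+\mu U,z)U]/\mu$. Their noise is described by
\[
\kappa\triangleq1+\frac{d+m_4-2}{K},\qquad 
\Lambda\triangleq\begin{cases}1+d^2/K&\text{(forward)},\\ 1+d/K&\text{(central)}.\end{cases}
\]
Note that
\begin{equation}\label{eq:kappa}
\max\{1,d/K\}\le\kappa\le C\min\{d,\Lambda\},\qquad d\Lambda\le2\kappa d^2 .
\end{equation}

\subsection{Error Decomposition}
Let $\Sigma_t\triangleq\frac1K\sum_kU_k^t(U_k^t)^\top$, and define the finite-difference error $\Xi_t$ by
\[
\Delta_t=\Sigma_t\nabla f(W_t,z_{i_t})+\Xi_t .
\]
The next lemma, proved in Appendix~\ref{app:rem}, shows that the bias grows only as $\sqrt d$.

\begin{lemma}[Bias and Variance]\label{lem:rem}
For admissible $\nu$ we have $\E\Sigma_t=I$ and $\E\|\Sigma_tv\|^2=\kappa\|v\|^2$ for all $v\in\RR^d$. Conditionally on the past and on $i_t$,
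\[
\|\E\,\Xi_t\|\le C\beta\mu\sqrt d,\qquad \E\|\Xi_t\|^2\le C\beta^2\mu^2d\Lambda .
\]
\end{lemma}

\subsection{Transverse Bias}
The bias can therefore move the iterate by a total distance of order $\varrho$. Whether this is harmful depends on its direction. Without rotation invariance, a loss that varies only along a vector $e$ can push the model along an orthogonal vector $e'$. The first part of the next lemma is a Fourier computation of the kind in~\cite{Ohzeki}. The second is Maxwell's characterization of the Gaussian law.

\begin{lemma}[Transverse Bias]\label{lem:gate}
Let $U\in\RR^2$ be symmetric, with identity covariance, and not rotation invariant. Then there are $\omega>0$ and an orthonormal basis $e,e'$ such that $X\triangleq\ip eU$ and $Y\triangleq\ip{e'}U$ satisfy
\[
\gamma\triangleq\E[Y\sin\omega X]\in(0,1].
\]
This applies to $U\sim\nu^{\otimes2}$ for every admissible non-Gaussian $\nu$.
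\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:gate}.}
The derivative of the characteristic function $a\mapsto\E\cos\ip aU$ at $a=\omega e$ in the direction $e'$ is $-\gamma$. If it always vanished, the characteristic function would be radial and $U$ would be rotation invariant. Changing the sign of $e'$ if necessary gives $\gamma>0$, and $\gamma\le\E|Y|\le1$. Finally, if $\nu^{\otimes 2}$ is rotation invariant, then $\hat\nu(s)\hat\nu(t)=\hat\nu(\sqrt{s^2+t^2})$. Hence $\hat\nu(s)=\hat\nu(s/\sqrt k)^k\to e^{-s^2/2}$ as $k\to\infty$. \qedwhite

\section{Main Results}
\subsection{Stability Analysis}
All our mean-square estimates come from one recursion, of a type that is standard in stability analysis (see, e.g.,~\cite{LY,ZLY}).

\begin{lemma}[Mean-Square Growth Recursion]\label{lem:rec}
Let $\delta_0=0$ and $\delta_{t+1}=\delta_t-\alpha_t(a_t+h_t)$ be an adapted square-integrable sequence. Suppose that, for some numbers $b,\sigma,\chi\ge0$,
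\[
\alpha_t\E_t\|a_t\|^2\le\ip{\E_ta_t}{\delta_t},\qquad\|\E_th_t\|\le b,\qquad\E_t\|h_t\|^2\le\sigma^2+\chi\|\delta_t\|^2 .
\]
Then $(\E\|\delta_T\|^2)^{1/2}\le e^{\chi V}\big(2b\theta+\sigma\sqrt{2V}\big)$.
\end{lemma}

By~\eqref{eq:coco} and Lemma~\ref{lem:rem}, the first hypothesis holds when $\alpha_t\le1/(\beta\kappa)$, $\delta_t=w-w'$ and
\begin{equation}\label{eq:at}
a_t=\Sigma_t\big(\nabla f(w,z_{i_t})-\nabla f(w',z_{i_t})\big).
\end{equation}
It still holds if $a_t$ is set to zero for some values of $i_t$.

\paragraph{Proof of Lemma~\ref{lem:rec}.}
Expanding the square and using $\|a+h\|^2\le2\|a\|^2+2\|h\|^2$ gives
\[
\E_t\|\delta_{t+1}\|^2\le(1+2\chi\alpha_t^2)\|\delta_t\|^2+2\alpha_tb\|\delta_t\|+2\alpha_t^2\sigma^2 .
\]
Thus $\phi_t\triangleq\exp(-\chi\sum_{s<t}\alpha_s^2)(\E\|\delta_t\|^2)^{1/2}$ satisfies $\phi_{t+1}^2\le\phi_t^2+2\alpha_tb\phi_t+2\alpha_t^2\sigma^2$. Its maximum $\phi$ over $t\le T$ obeys $\phi^2\le2b\theta\phi+2\sigma^2V$, which gives the claim. \qedwhite

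\subsection{Generalization Error Bounds}
We begin with two upper bounds, which are proved in Appendices~\ref{app:upper} and~\ref{app:gauss}.

\begin{theorem}[Any Admissible Law $|$ Upper Bound]\label{thm:upper}
Let $\nu$ be admissible, $\alpha_t\le1/(2\beta\kappa)$, $\beta\theta\ge1$ and $\Lambda V\le\theta^2$. Then
\[
\gen^*\le CL^2\Big(\frac\theta n+\sqrt{\frac{\kappa V}n}\Big)+C\min\{\beta\varrho^2,L\varrho\}.
\]
\end{theorem}

\begin{theorem}[Gaussian Law $|$ Upper Bound]\label{thm:gauss}
Let $\nu=\mathcal N(0,1)$ and $\alpha_t\le1/(2\beta\kappa)$. For forward differences assume also that $\beta^2d^2V\le K$. Then, for every $\mu>0$,
\[
\gen^*\le CL^2\Big(\frac\theta n+\sqrt{\frac{\Lambda V}n}\Big).
\]
\end{theorem}

The central case of Theorem~\ref{thm:gauss} is a Gaussian counterpart of~\cite[Theorem 5]{ZLY}. The forward case covers the algorithm of~\cite{NHKK}. Our main theorem shows that no such bound holds for any other admissible law.

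\begin{theorem}[Non-Gaussian Law $|$ Lower Bound]\label{thm:lower}
For every admissible non-Gaussian $\nu$ there are $c_*,C_*>0$ with the following property. Suppose that
\begin{equation}\label{eq:regime}
d\ge C_*n,\qquad\beta\theta\ge C_*\log d,\qquad\beta\mu(n+\sqrt d)\le L,
\end{equation}
and that one of the following step-size conditions holds:
\begin{itemize}
\item[\textup{(S1)}] $\beta^2\kappa d^2V\le c_*$;
\item[\textup{(S2)}] $\nu$ has bounded support, and $\beta(n^2+\Lambda)\log(dT)\max_t\alpha_t\le c_*$.
\end{itemize}
Then there is a nonnegative, convex, $L$-Lipschitz and $\beta$-smooth loss, with $\mathcal D$ uniform on $2n$ points, such that
\[
\gen\ge c\min\{\beta\varrho^2,L\varrho\}.
\]
Moreover, for every dataset $S$, with probability at least $0.99$,
\[
R_S(W_T)-\inf R_S\le C\beta\mu^2d\qquad\text{and}\qquad R(W_T)-R(W_0)\ge c\min\{\beta\varrho^2,L\varrho\}.
\]
\end{theorem}

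For fixed $\theta$, condition (S1) holds as soon as the steps are small enough, and both conditions become weaker as $K$ grows. So neither smaller steps with the same sum nor more function evaluations remove the effect. For central differences and $d\ge Kn^2$, condition (S2) is the usual requirement $\alpha_t\lesssim K/(\beta d)$, up to a logarithm.

\begin{corollary}[Sharp Rates]\label{cor:sharp}
Let $\nu$ be admissible, and assume~\eqref{eq:regime} and \textup{(S1)} with suitable constants $c_*,C_*$ depending on $\nu$. Then, for either difference scheme,
\[
\gen^*\asymp\begin{cases}\dfrac{L^2\theta}n&\text{if $\nu$ is Gaussian},\\[2ex] \dfrac{L^2\theta}n+\min\big\{\beta^3\mu^2d\,\theta^2,\ L\beta\mu\sqrt d\,\theta\big\}&\text{otherwise}.\end{cases}
\]
In this regime, a non-Gaussian law attains the rate of SGD if and only if
\[
\mu\lesssim\frac{L}{\beta\sqrt{nd\min\{n,\beta\theta\}}}.
\]
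\end{corollary}

For $\beta\theta\ge n$ the threshold is $L/(\beta n\sqrt d)$, to be compared with~\eqref{eq:old}. Gauss--Hermite quadrature provides finitely supported admissible laws that match any finite number of Gaussian moments. Hence no argument that uses only finitely many moments of the directions can remove the condition on $\mu$.

\paragraph{Proof of Corollary~\ref{cor:sharp}.}
By~\eqref{eq:kappa}, \eqref{eq:regime} and (S1) with small $c_*$, we have $\alpha_t\le1/(2\beta\kappa)$, $\beta^2d^2V\le K$ and $n\Lambda V\le2\kappa d^2V\le\theta^2$. Theorems~\ref{thm:upper} and~\ref{thm:gauss} therefore apply, and their square-root terms are $O(\theta/n)$. For the lower bounds, consider $f(w,z)=Lzw^{(1)}$, where $w^{(1)}$ is the first coordinate and $z$ is uniform on $\{\pm1\}$. If $\bar z$ is the sample mean, then $\E[W_T^{(1)}\mid S]=W_0^{(1)}-L\theta\bar z$, so $\gen=L^2\theta/n$. The other term comes from Theorem~\ref{thm:lower}. Comparing the two terms gives the threshold. \qedwhite

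\begin{corollary}[Two Function Evaluations]\label{cor:example}
Let $L=\beta=K=1$, $d=n^2$, $\mu=n^{-3/2}$ and $\alpha_t=\sqrt n/T$, where $T=n^3$ for central differences and $T=n^5$ for forward differences. For Gaussian $\nu$ and large $n$, we have $\gen^*=O(1/\sqrt n)$. For any admissible $\nu$ of bounded support and large $n$, there is a loss with $\gen=\Omega(1)$ on which $R_S(W_T)-\inf R_S=O(1/n)$ with probability at least $0.99$.
\end{corollary}

Indeed, here $\theta=\sqrt n$, $\varrho=1$ and $\Lambda V\le2$, with $d^2V=1$ in the forward case. The left side of (S2) is $O(\log n/\sqrt n)$. In the central case the parameters are the familiar choices $\alpha_t=1/\sqrt{dT}$ and $\mu=1/\sqrt T$.

\subsection{Proof of Theorem~\ref{thm:lower}}
We split the coordinates into pairs $(x_j,y_j)$. By Lemma~\ref{lem:gate}, a sinusoidal term in $x_j$ exerts a mean force on $y_j$, and this force has no reaction on $x_j$. A weak quadratic coupling makes $x_j$ follow the $y$-coordinates of earlier pairs, and it also makes the whole loss convex. Each pair then acts as an XOR gate that corrects small errors in its inputs. We wire the gates into the encoder of a good code, whose input is the set of observed examples. The output coordinates have no restoring force, so they drift along the codeword of this set. A final term in the loss penalizes that direction on the unobserved examples only.

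All constants in the construction depend only on $\nu$. The constants $C_*$ and $c_*\le1$ are chosen last.

\paragraph{Step 1: Normalization.}
Let $f(w,z)=\beta_0\mu^2\hat f((w-W_0)/\mu,z)$. Then $(W_t-W_0)/\mu$ is ZoSS on $\hat f$, started at $0$, with smoothing parameter $1$ and steps $\beta_0\alpha_t$. Take $\beta_0=\beta/C_0$. If $\hat f$ is $C_0$-smooth and $C_0L/(\beta\mu)$-Lipschitz, then $f$ is $\beta$-smooth and $L$-Lipschitz. The hypotheses and conclusions of the theorem are invariant under this rescaling, up to powers of $C_0$. We may therefore assume
\[
W_0=0,\qquad\mu=\beta=1,\qquad L\ge n+\sqrt d,\qquad\varrho=\sqrt d\,\theta,
\]
and construct a loss that is $C_0$-smooth and $C_0L$-Lipschitz for some constant $C_0\ge1$. By~\eqref{eq:kappa}, either step-size condition gives $\alpha_t\le1/(C_0\kappa)\le1$ when $c_*$ is small.

\paragraph{Step 2: The circuit.}
We use two published results.
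\begin{itemize}
\item Spielman~\cite{Spielman} constructs binary linear codes of constant rate and constant relative distance, for a geometric sequence of message lengths $k$. They are encoded by circuits of fan-in-two XOR gates with size $O(k)$ and depth $O(\log k)$.
\item Hoover, Klawe and Pippenger~\cite{HKP} show that a fan-in-two circuit with size $s$, depth $h$ and $q$ outputs can be given fan-out two by inserting copy gates. The new circuit has size $O(s+q)$ and depth $O(h+\log q)$.
\end{itemize}
Apply them with $2n\le k=O(n)$, after copying each output to a new gate so that outputs are sinks. Then attach to every output a balanced binary tree of copy gates, each tree having the same number $\Theta(d/n)$ of leaves. For $d\ge C_*n$ this gives a directed acyclic graph on $J\le d/2$ vertices, with in-degrees and out-degrees at most two and depth $O(\log d)$. Its sources include $\mathcal Z\triangleq\{1,\dots,2n\}$. The leaves form a set $O$ of sinks with $|O|\ge cd$.

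For $A\subseteq\mathcal Z$, give a source $j$ the sign $s_j(A)=1$ if $j\in A$, and $s_j(A)=-1$ otherwise. Give every other vertex the product of the signs of its predecessors. By the distance of the code, there is an absolute constant $\delta_*\in(0,1/2]$ such that the unit vectors $v_A\triangleq(s_j(A))_{j\in O}/\sqrt{|O|}$ satisfy
\begin{equation}\label{eq:code}
\ip{v_A}{v_{A'}}\le1-2\delta_*\qquad(A\ne A').
\end{equation}

\paragraph{Step 3: The loss.}
Assign two coordinates of $\RR^d$ to each vertex $j$, and express them as $(x_j,y_j)$ in the basis of Lemma~\ref{lem:gate}. From now on, coordinates and $\|\cdot\|_\infty$ refer to this rotated basis. The corresponding pairs $(X_j,Y_j)$ of a direction $U$ are independent copies of $(X,Y)$. The loss will not depend on the other $d-2J$ coordinates.

Let $M\in\RR^{J\times J}$ have $M_{ji}=\pi/(2\omega)$ if $i\to j$ is an edge, and $M_{ji}=0$ otherwise. Its row sums and column sums, and hence its operator norm, are at most $m\triangleq\pi/\omega$. Let $\Pi$ be the projection of $\RR^J$ that sets the coordinates in $O$ to zero. Since these vertices are sinks, $M=M\Pi$. Put
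\[
\tau\triangleq\min\Big\{\frac1{50},\frac{\delta_*}8\Big\},\quad
\ve\triangleq\min\Big\{\frac1{2\omega^2},\frac\tau{8\omega}\Big\},\quad
\eta\triangleq\min\Big\{\frac\gamma{2\pi^2},\frac{\gamma\tau}{8m}\Big\},\quad
\lambda\triangleq\ve\gamma\eta\le1 .
\]
Let $P$ be a multiple of $4\pi/\omega$ such that $x_*\triangleq P/2-\pi/(2\omega)\ge5\ve+8/(\gamma\tau)$. For a vertex $j$ with $k_j$ predecessors, define
\[
\psi_j(x)\triangleq\begin{cases}2-\sign(x-x_*)\,(1+\sin\omega x),&k_j=0,\\ 1+\cos\big(\omega x+\frac\pi2(1-k_j)\big),&k_j\in\{1,2\}.\end{cases}
\]
Since $\sin\omega x_*=-1$, every $\psi_j$ is $\omega$-Lipschitz and $\omega^2$-smooth, with values in $[0,4]$. Let
\begin{equation}\label{eq:F}
F(w)\triangleq\frac12\|x-\eta My\|^2+\frac\lambda2\|\Pi y\|^2+\ve\sum_{j=1}^J\psi_j(x_j).
\end{equation}
This function is nonnegative and $C$-smooth. It is also convex. Indeed, each $\psi_j(x)+\omega^2x^2/2$ is convex, and the quadratic part of $F$ dominates $\ve\omega^2\|x\|^2/2$, because
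\[
\ve\omega^2\|x\|^2\le2\ve\omega^2\|x-\eta My\|^2+2\pi^2\ve\eta^2\|\Pi y\|^2\le\|x-\eta My\|^2+\lambda\|\Pi y\|^2 .
\]

For a nonnegative smooth convex function $Q$ and $G>0$, let $Q^{[G]}(w)\triangleq\inf_{w'}\{Q(w')+G\|w-w'\|\}$. This is the largest $G$-Lipschitz minorant of $Q$. It is nonnegative and convex, and it equals $Q$ wherever $\|\nabla Q\|\le G$. It retains the smoothness constant of $Q$, since its conjugate is the strongly convex function $Q^*$ restricted to a ball.

Set $\varrho_0\triangleq\ve\gamma\sqrt{|O|}\,\theta\asymp\varrho$ and $\ell\triangleq\min\{L,\varrho\}\ge\sqrt d$. For $z\in\mathcal Z$, define
\[
\mathcal C_z\triangleq\big\{w:\ \ip{v_A}{y_O}\le(1-\delta_*)\varrho_0\ \text{ for all }A\subseteq\mathcal Z\setminus\{z\}\big\},\qquad H_z\triangleq\Big(\tfrac12\dist(\cdot,\mathcal C_z)^2\Big)^{[\ell]}.
\]
The set $\mathcal C_z$ is closed, convex and contains $0$. The function $H_z$ is the Huber function of the distance $a$ to $\mathcal C_z$, so $H_z\ge\frac12a\min\{a,\ell\}$. We take $\mathcal D$ uniform on $\mathcal Z$ and
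\begin{equation}\label{eq:loss}
f(w,z)\triangleq F^{[G]}(w)-nPx_z+\tfrac12n^2P^2+H_z(w).
\end{equation}
Here $G\ge nP$ is a constant multiple of $n+\sqrt d$, fixed in Step 5. The loss is convex and $CL$-Lipschitz. It is $C$-smooth with a constant that does not depend on $G$. It is nonnegative because $nPx_z-\frac12n^2P^2\le\frac12x_z^2\le F$, so this affine function is a $G$-Lipschitz minorant of $F$.

\paragraph{Step 4: The mean dynamics evaluate the circuit.}
Fix any dataset $S$. Let $N\in\RR^J$ list the multiplicities in $S$, with $N_j=0$ for $j\notin\mathcal Z$. Let $A_S\triangleq\{j:N_j\ge1\}$ and $s\triangleq s(A_S)$. Define
\[
f^\circ(w,z)\triangleq F(w)-nPx_z+\tfrac12n^2P^2,\qquad r\triangleq x-\eta My-PN .
\]
The rows of $M$ indexed by sources vanish, so $M^\top N=0$. Hence
\begin{equation}\label{eq:Fbar}
\bar F(w)\triangleq\frac1n\sum_if^\circ(w,z_i)=\frac12\|r\|^2+\frac\lambda2\|\Pi y\|^2+\ve\sum_j\psi_j(x_j)+\frac{P^2}2\big(n^2-\|N\|^2\big).
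\end{equation}
Let $\bar g(w)\triangleq\E[\bar F(w+U)U]$. By symmetry, the quadratic terms contribute their exact gradient. By independence, $\psi_j$ contributes only to pair $j$. The $x$-part and the $y$-part of $-\bar g$ are therefore
\begin{equation}\label{eq:drift}
-r+\ve\,p(x)\qquad\text{and}\qquad\eta M^\top r-\lambda\Pi y+\ve\gamma\,q(x),
\end{equation}
where $p_j(x_j)\triangleq-\E[\psi_j(x_j+X)X]$ and $q_j(x_j)\triangleq-\gamma^{-1}\E[\psi_j(x_j+X)Y]$. Since $|\psi_j-2|\le2$, we have $|p_j|\le2$ and $|q_j|\le2/\gamma$. Also, $\bar g$ is $C$-Lipschitz with respect to $\|\cdot\|_\infty$. Using $\E[Y\cos\omega X]=0$, we find
\begin{align}
q_j(x)&=\sin\big(\omega x+\tfrac\pi2(1-k_j)\big)&&(k_j\ge1),\label{eq:qgate}\\
\big|q_j(x)-\sign(x-x_*)\cos\omega x\big|&\le\frac4\gamma\,\E\big[|Y|\mathbf 1\{|X|\ge|x-x_*|\}\big]\le\frac4{\gamma|x-x_*|}&&(k_j=0).\label{eq:qsource}
\end{align}
At $x=(Ms)_j$, the argument of the sine in~\eqref{eq:qgate} is $\pi/2$ minus $\pi$ times the number of predecessors with sign $-1$. So $q_j((Ms)_j)=s_j$, and $q_j'$ vanishes there.

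\begin{lemma}[Circuit Dynamics]\label{lem:circuit}
Let $w_0=0$ and $w_{t+1}=w_t+\alpha_t(-\bar g(w_t)+\iota_t)$ for $t<t'$, where $\|\iota_t\|_\infty\le\ve\gamma\tau/2$. Then, for all $t\le t'$, the point $w_t$ satisfies
\begin{align}
&|r_j|\le4\ve+PN_je^{-\theta_t}\ \text{ for all }j,\qquad\|\eta\Pi y\|_\infty\le3/\gamma,\label{eq:inv}\\
&|y_j-\ve\gamma\theta_ts_j|\le2\tau\ve\gamma\theta_t+C\log d\ \text{ for all }j\in O.\label{eq:out}
\end{align}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:circuit}.}
Write $u=\eta y$ and $\alpha=\alpha_t$, and mark values at time $t+1$ by a plus sign. The bounds~\eqref{eq:inv} hold at $t=0$. Suppose that they hold at time $t$. The vector $M^\top r$ involves only non-sources, for which $N_j=0$. So $\|\eta M^\top r\|_\infty\le4\eta m\ve\le\ve\gamma\tau/2$, and~\eqref{eq:drift} gives
\begin{equation}\label{eq:u}
u^+=u+\alpha\lambda\big(q(x)-\Pi u+\iota'\big),\qquad\|\iota'\|_\infty\le\tau .
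\end{equation}
It follows that $\|\Pi u^+\|_\infty\le3/\gamma$ and $\|u^+-u\|_\infty\le6\alpha\lambda/\gamma=6\alpha\ve\eta$. Since $r^+=r+(x^+-x)-M(u^+-u)$ and $6m\eta\le1$, we get
\[
|r_j^+|\le(1-\alpha)|r_j|+\alpha(2\ve+\ve+6m\eta\ve)\le(1-\alpha)|r_j|+4\alpha\ve .
\]
This proves~\eqref{eq:inv} by induction.

Say that a vertex $j$ is \emph{settled by $\vartheta$} if $|q_j(x_j)-s_j|\le\tau$ at all $t\le t'$ with $\theta_t\ge\vartheta$. For a source and $\theta_t\ge\vartheta_0\triangleq\log(Pn/\ve)$, we have $|x_j-PN_j|\le5\ve$. Then $\sign(x_j-x_*)=s_j$ and $|x_j-x_*|\ge8/(\gamma\tau)$. By~\eqref{eq:qsource}, $|q_j-s_j|\le(5\ve\omega)^2/2+\tau/2\le\tau$. So all sources are settled by $\vartheta_0$.

Suppose that $i\notin O$ is settled by $\vartheta$. From then on, \eqref{eq:u} gives
\[
|u_i^+-s_i|\le(1-\alpha\lambda)|u_i-s_i|+2\tau\alpha\lambda .
\]
We always have $|u_i-s_i|\le4/\gamma$ and $\alpha\le1$. Hence $|u_i-s_i|\le3\tau$ whenever $\theta_t\ge\vartheta+\vartheta_1$, where $\vartheta_1\triangleq1+\lambda^{-1}\log(4/(\gamma\tau))$. If this holds for all predecessors of a non-source $j$, then
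\[
\omega|x_j-(Ms)_j|\le4\ve\omega+3\pi\tau\le10\tau,\qquad\text{and so}\qquad|q_j(x_j)-s_j|\le50\tau^2\le\tau .
\]
By induction on the depth, every vertex is settled by $\vartheta_0+\vartheta_1\cdot O(\log d)\le C\log d$.

For $j\in O$, equation~\eqref{eq:u} reads $y_j^+=y_j+\alpha\ve\gamma(q_j+\iota_j')$. The quantity $|q_j+\iota'_j-s_j|$ is always at most $4/\gamma$, and it is at most $2\tau$ once $j$ is settled. Summing over time gives~\eqref{eq:out}. \qedwhite

\paragraph{Step 5: The truncation and the penalty are inactive.}
Call $w$ \emph{$t$-regular} if it is within $\|\cdot\|_\infty$-distance $1$ of a point that satisfies~\eqref{eq:inv} and~\eqref{eq:out} at time $t\le T$. Such a point has $\|\nabla F(w)\|\le C(n+\sqrt d)$, because $\|N\|\le n$. Since $2\tau\le\delta_*/4$ and $\theta\ge C_*\log d$, it also satisfies
\begin{equation}\label{eq:near}
\big\|y_O-(\theta_t/\theta)\varrho_0v_{A_S}\big\|\le\delta_*\varrho_0/2 .
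\end{equation}
Let $z\in A_S$. Every set $A$ in the definition of $\mathcal C_z$ differs from $A_S$. By~\eqref{eq:code} and~\eqref{eq:near}, $\mathcal C_z$ contains the ball of radius $\delta_*\varrho_0/2$ around $w$.

Given a constant $B\ge1$, we can therefore choose $G=O(n+\sqrt d)$, and then $C_*$, so that
\begin{equation}\label{eq:ball}
f(\cdot,z)=f^\circ(\cdot,z)\ \text{ on the ball of radius $B\sqrt d$ around $w$,\quad for all regular $w$ and all $z\in A_S$.}
\end{equation}
The difference $f-f^\circ$ is $C$-smooth, with $C$ independent of $B$. For such $w$ and $z$ this gives
\[
|f(w+U,z)-f^\circ(w+U,z)|\le C\big(\|U\|-B\sqrt d\big)_+^2\le\frac{C(\|U\|^2-d)^2}{B^2d}.
\]
The Marcinkiewicz--Zygmund inequality and the finite sixth moment give
\begin{equation}\label{eq:MZ}
\E\big|\|U\|^2-d\big|^3\le Cd^{3/2}.
\end{equation}
By H\"older's inequality, $\E[(\|U\|^2-d)^2|U_i|]\le Cd$ for each coordinate $U_i$. Put $g_S\triangleq\frac1n\sum_ig(\cdot,z_i)$. We fix $B$ so large that, at all regular points,
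\begin{equation}\label{eq:meanerr}
\|g_S(w)-\bar g(w)\|_\infty\le C/B^2\le\ve\gamma\tau/4 .
\end{equation}
If $\nu$ has bounded support, we also require that this support lies in $[-B,B]$.

\paragraph{Step 6: The noise.}
Let $\xi_t\triangleq g_S(W_t)-\Delta_t$, so that $\E_t\xi_t=0$. Define
\[
\zeta_0=0,\qquad\zeta_{t+1}=(1-\alpha_t)\zeta_t+\alpha_t\xi_t,\qquad w_t\triangleq W_t-\zeta_t .
\]
Then $w_{t+1}=w_t+\alpha_t(-\bar g(w_t)+\iota_t)$, where
\[
\iota_t=\zeta_t+\big[\bar g(w_t)-\bar g(W_t)\big]+\big[\bar g(W_t)-g_S(W_t)\big].
\]
By~\eqref{eq:meanerr}, there is a constant $\zeta_*\in(0,1]$ such that $\|\iota_t\|_\infty\le\ve\gamma\tau/2$ whenever $W_t$ is regular and $\|\zeta_t\|_\infty\le\zeta_*$. Let $\mathcal T\triangleq\min\{t:\|\zeta_t\|_\infty>\zeta_*\}$. By Lemma~\ref{lem:circuit} and induction on $t$, the iterate $W_t$ is $t$-regular for all $t<\mathcal T$. We claim that, for any prescribed $\pi_0>0$, a small enough $c_*$ ensures
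\begin{equation}\label{eq:fail}
\PP(\mathcal T\le T\mid S)\le\pi_0\qquad\text{for every }S.
\end{equation}

\emph{Under \textup{(S1)}.} For $t<\mathcal T$, we have $\|\nabla f(W_t,z_{i_t})\|\le C(n+\sqrt d)$ by~\eqref{eq:ball}. Lemma~\ref{lem:rem} and~\eqref{eq:kappa} give
\begin{equation}\label{eq:sigma}
\E_t\|\xi_t\|^2\le\sigma^2\triangleq C\big(\kappa(n^2+d)+d\Lambda\big)\le C\min\{\kappa d^2,\ d(n^2+\Lambda)\}.
\end{equation}
Thus $\E\|\zeta_{T\wedge\mathcal T}\|^2\le\sigma^2V\le Cc_*$, and~\eqref{eq:fail} follows from Markov's inequality.

\emph{Under \textup{(S2)}.} For $t<\mathcal T$, all queries lie in the ball of~\eqref{eq:ball}. Let $Q$ be the quadratic part of $f^\circ(\cdot,z_{i_t})$, including the linear term. The central quotient equals
\[
\ip{\nabla Q(W_t)}U+\frac\ve2\sum_j\big[\psi_j(x_j+X_j)-\psi_j(x_j-X_j)\big].
\]
Each of the two terms is a sum of independent, centered, bounded variables. By Hoeffding's inequality, the quotient has sub-Gaussian norm $O(n+\sqrt d)$. By smoothness, the forward quotient differs from it by $O(d)$. The coordinates of $U$ are bounded. So, given $i_t$, each coordinate of $\Delta_t-g(W_t,z_{i_t})$ is an average of $K$ independent centered variables, and it is sub-Gaussian with variance proxy $C(n^2+\Lambda)$. The coordinates of $g(W_t,z_{i_t})-g_S(W_t)$ are centered and bounded by $nP$. Hence each coordinate of $\xi_t\mathbf 1\{t<\mathcal T\}$ is conditionally sub-Gaussian with variance proxy $C(n^2+\Lambda)$.

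For $t\le\mathcal T$, the vector $\zeta_t$ is the sum of these stopped increments with the deterministic weights $\alpha_s\prod_{s<k<t}(1-\alpha_k)$. The weights sum to at most $1$, so their squares sum to at most $\max_s\alpha_s$. The Azuma--Hoeffding inequality and a union bound give
\[
\PP(\mathcal T\le T\mid S)\le2dT\exp\Big(-\frac{c}{(n^2+\Lambda)\max_s\alpha_s}\Big)\le2(dT)^{1-c/c_*},
\]
which proves~\eqref{eq:fail}.

\paragraph{Step 7: The risks when $\mathcal T>T$.}
On this event $W_T$ is $T$-regular, and so $\|r\|_\infty$ and $\|\Pi y\|_\infty$ are at most $C$. By~\eqref{eq:ball} and~\eqref{eq:Fbar},
\[
R_S(W_T)\le\tfrac12P^2(n^2-\|N\|^2)+Cd .
\]
The affine function $P\ip Nx-\frac12P^2\|N\|^2$ is a $G$-Lipschitz minorant of $F$, and hence a minorant of $F^{[G]}$. So $\inf R_S\ge\frac12P^2(n^2-\|N\|^2)$, and $R_S(W_T)-\inf R_S\le Cd$.

Now let $z\notin A_S$. Then $A_S$ is one of the sets that define $\mathcal C_z$, and~\eqref{eq:near} gives $\dist(W_T,\mathcal C_z)\ge\delta_*\varrho_0/2$. Thus $H_z(W_T)\ge c\,\ell\varrho$. At least half of $\mathcal Z$ lies outside $A_S$, and $\sum_{j\in\mathcal Z}x_j\le Cn$. Therefore
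\[
R(W_T)\ge\tfrac12n^2P^2-Cn+c\,\ell\varrho .
\]
Both $R_S(W_T)$ and $R(0)$ are at most $\frac12n^2P^2+Cd$. Since $\ell\varrho\ge d\theta$, a large $C_*$ gives
\begin{equation}\label{eq:good}
R(W_T)-\max\{R_S(W_T),R(0)\}\ge c_1\ell\varrho=c_1\min\{\varrho^2,L\varrho\}
\end{equation}
for a constant $c_1>0$. With $\pi_0\le0.01$, this proves the high-probability statement.

\paragraph{Step 8: The expectation.}
It remains to control the event $\mathcal T\le T$. The term $F^{[G]}$ cancels in $R-R_S$. The linear terms contribute $P\sum_{j\in\mathcal Z}(N_j-\frac12)x_j$, where $\frac12$ is the mean of the $N_j$ over $\mathcal Z$. Also $0\le H_z(w)\le\ell\|w\|$. So, for all $w$,
\[
R(w)-R_S(w)\ge-(\ell+P\|N\|)\,\|w\| .
\]
Apply Lemma~\ref{lem:rec}, conditionally on $S$, with $\delta_t=W_t$. Take $a_t$ as in~\eqref{eq:at} with $(w,w')=(W_t,0)$, and $h_t=\Sigma_t\nabla f(0,z_{i_t})+\Xi_t$. The origin is regular and $\|\nabla F(0)\|\le C\sqrt d$. By~\eqref{eq:ball} and Lemma~\ref{lem:rem}, we may take $b=C(\sqrt d+\|N\|)$, $\chi=0$, and $\sigma$ as in~\eqref{eq:sigma}. Since $V\le\theta\max_t\alpha_t$ and $\theta\ge1$, either step-size condition gives $\sigma^2V\le Cd\theta^2$. Hence
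\[
\E\big[\|W_T\|^2\mid S\big]^{1/2}\le C\theta(\sqrt d+\|N\|).
\]
Moreover $\E\|N\|^2\le2n\le d\le\ell^2$. The Cauchy--Schwarz inequality, \eqref{eq:fail} and~\eqref{eq:good} now yield
\[
\gen\ge(1-\pi_0)c_1\ell\varrho-C\sqrt{\pi_0}\,\theta\,\E\big[(\ell+P\|N\|)(\sqrt d+\|N\|)\big]\ge\big((1-\pi_0)c_1-C\sqrt{\pi_0}\big)\,\ell\varrho .
\]
The constants $c_1$ and $C$ do not depend on $\pi_0$. Choosing $\pi_0$ small completes the proof. \qedwhite

\section{Generalization of Coordinate-Wise Finite Differences}
The deterministic alternative to ZoSS queries every coordinate direction $e_i$~\cite{KW,ZOO}:
\begin{equation}\label{eq:coord}
\Delta_t=\sum_{i=1}^d\frac{f(W_t+\mu e_i,z_{i_t})-f(W_t-\mu e_i,z_{i_t})}{2\mu}\,e_i .
\end{equation}
For small $\mu$, Liu et al.~\cite{Liu} obtain tighter generalization bounds for coordinate-wise estimators than for random ones. In its dependence on $\mu$, however, \eqref{eq:coord} behaves like the non-Gaussian laws.

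\begin{theorem}[Coordinate-Wise Differences]
For the estimator~\eqref{eq:coord}, Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $\kappa=\Lambda=1$ and absolute constants. The support requirement in \textup{(S2)} is dropped.
\end{theorem}

\paragraph{Proof.}
Lemma~\ref{lem:rem} holds with $\Sigma_t=I$, since $\|\Xi_t\|\le\beta\mu\sqrt d/2$ deterministically. The proof of Theorem~\ref{thm:upper} uses nothing else about the estimator.

For the lower bound, normalize to $\mu=\sqrt2$. The estimator is exact on quadratics. Applied to $\psi_j(x_j)$, it is supported on pair $j$, where it equals $\E[\psi_j(x_j+X)U]$ for $U$ uniform on $\{\pm\sqrt2e_1,\pm\sqrt2e_2\}$. This law satisfies the hypotheses of Lemma~\ref{lem:gate}, so~\eqref{eq:drift} and Lemma~\ref{lem:circuit} hold unchanged. All queries at a regular point lie in the ball of~\eqref{eq:ball}, so the left side of~\eqref{eq:meanerr} is zero. In Step 6 only the noise from $i_t$ remains. Steps 7 and 8 are unchanged. \qedwhite

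\section{Discussion: Choice of Directions and Future Work}
The hard instance is not an optimization failure. The excess empirical risk ends at $O(\beta\mu^2d)$, which is the order of the usual smoothing error. The excess population risk is at least of order $\beta\theta$ times $\beta\mu^2d$. Monitoring the training loss would not reveal this, because the iterate drifts along a direction in which the empirical risk is flat.

The property that the construction exploits is the lack of rotation invariance. The Gaussian law is singled out because it is the only rotation-invariant law with i.i.d.\ coordinates. Directions uniform on a sphere, as in~\cite{ZLY}, have dependent coordinates and are outside the scope of our lower bound.

The results are worst-case statements. The hard loss depends on $\nu$, $\mu$ and $\theta$, and we have made no attempt to optimize its constants. We have not determined the rates for $d\ll n$, for $\beta\theta\ll\log d$, or for $\mu$ above the range~\eqref{eq:regime}. We also leave open whether Gaussian forward differences need the condition $\beta^2d^2V\le K$ of Theorem~\ref{thm:gauss}.

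\section{Conclusion}
We have identified how far the smoothing condition in the stability analysis of ZoSS can be relaxed for smooth convex losses. In the regime of Corollary~\ref{cor:sharp}, it can be removed for Gaussian directions. For every other admissible law it can be weakened to $\mu\lesssim L/(\beta\sqrt{nd\min\{n,\beta\theta\}})$ and no further, because the finite-difference bias can encode the dataset in the model.

\begin{thebibliography}{99}\small
\bibitem{NS} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17, 2017.
\bibitem{Duchi} J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Transactions on Information Theory}, 61, 2015.
\bibitem{Spall} J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Transactions on Automatic Control}, 37, 1992.
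\bibitem{NHKK} K. Nikolakakis, F. Haddadpour, D. Kalogerias, and A. Karbasi. Black-box generalization: Stability of zeroth-order learning. In \emph{NeurIPS}, 2022. arXiv:2202.06880.
\bibitem{HRS} M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
\bibitem{Liu} X. Liu, H. Zhang, B. Gu, and H. Chen. General stability analysis for zeroth-order optimization algorithms. In \emph{ICLR}, 2024.
\bibitem{ZL} S. Zeng and Y. Lei. Stochastic gradient methods: Bias, stability and generalization. 2025.
\bibitem{ZLY} S. Zeng, Y. Lei, and Y. Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.
\bibitem{Ohzeki} M. Ohzeki. Simultaneous perturbation as a spectral filter. arXiv:2610.00201, 2026.
\bibitem{Feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.
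\bibitem{AKL} I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{COLT}, 2021.
\bibitem{SSK} M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. In \emph{ALT}, 2025.
\bibitem{Livni} R. Livni. The sample complexity of gradient descent in stochastic convex optimization. In \emph{NeurIPS}, 2024.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2, 2002.
\bibitem{LY} Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.
\bibitem{Spielman} D. Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Transactions on Information Theory}, 42, 1996.
\bibitem{HKP} H. Hoover, M. Klawe, and N. Pippenger. Bounding fan-out in logical networks. \emph{Journal of the ACM}, 31, 1984.
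\bibitem{KW} J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. \emph{Annals of Mathematical Statistics}, 23, 1952.
\bibitem{ZOO} P.-Y. Chen, H. Zhang, Y. Sharma, J. Yi, and C.-J. Hsieh. ZOO: Zeroth order optimization based black-box attacks to deep neural networks without training substitute models. In \emph{AISec}, 2017.
\bibitem{Lei} Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. In \emph{COLT}, 2023.
\bibitem{Shamir} O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{Journal of Machine Learning Research}, 18, 2017.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rem}}\label{app:rem}
The claims on $\Sigma_t$ follow from $\E UU^\top=I$ and $\E[\ip vU^2\|U\|^2]=(d-1+m_4)\|v\|^2$.

Fix $w$ and $z$, and let
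\[
\varphi(U)\triangleq\frac{f(w+\mu U,z)-f(w,z)}\mu-\ip{\nabla f(w,z)}U .
\]
This function is $\beta\mu$-smooth, and it vanishes at $0$ together with its gradient. Let $U^{-i}$ be $U$ with its $i$-th coordinate set to zero. Then
\[
|\varphi(U)-\varphi(U^{-i})|\le|\partial_i\varphi(U^{-i})|\,|U_i|+\tfrac12\beta\mu U_i^2,\qquad|\partial_i\varphi(U^{-i})|\le|\partial_i\varphi(U)|+\beta\mu|U_i| .
\]
We apply the Efron--Stein inequality, the first bound, the independence of $U_i$ and $U^{-i}$, and then the second bound. This gives
\[
\Var\varphi\le\sum_i\E\big(\varphi(U)-\varphi(U^{-i})\big)^2\le C\big(\E\|\nabla\varphi(U)\|^2+\beta^2\mu^2d\big)\le C\beta^2\mu^2d .
\]

For forward differences, $\Xi_t$ is an average of $K$ independent copies of $\varphi(U)U$. For central differences, $\varphi$ is replaced by its odd part $\varphi_o$. In both cases the mean is $\E[\varphi(U)U]$. The $U_i$ are centered and orthonormal, so Bessel's inequality gives $\|\E\,\Xi_t\|^2\le\Var\varphi$.

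Both $|\varphi|$ and $|\varphi_o|$ are at most $\beta\mu\|U\|^2/2$. Hence $\E[\varphi^2\|U\|^2]\le C\beta^2\mu^2d^3$. For the odd part we have $\E\varphi_o^2\le\Var\varphi$. Splitting according to whether $\|U\|^2\le2d$ and using~\eqref{eq:MZ}, we get
\[
\E[\varphi_o^2\|U\|^2]\le2d\Var\varphi+2\beta^2\mu^2\,\E\big|\|U\|^2-d\big|^3\le C\beta^2\mu^2d^2 .
\]
Dividing these second moments by $K$ and adding the squared mean proves the lemma. \qedwhite

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Define the iterates without finite-difference error by $\bar W_0=W_0$ and $\bar W_{t+1}=\bar W_t-\alpha_t\Sigma_t\nabla f(\bar W_t,z_{i_t})$. Apply Lemma~\ref{lem:rec} to $\delta_t=W_t-\bar W_t$, with $a_t$ as in~\eqref{eq:at} and $h_t=\Xi_t$. By Lemma~\ref{lem:rem},
\[
\big(\E\|W_T-\bar W_T\|^2\big)^{1/2}\le C\beta\mu\sqrt d\,\big(\theta+\sqrt{\Lambda V}\big)\le C\varrho .
\]
Next, compare $\bar W_t$ with the run $\bar W_t'$ on a dataset that differs in entry $i$. The difference of the two update directions is assigned to $a_t$ when $i_t\ne i$, and to $h_t$ when $i_t=i$. Then $b=2L/n$ and $\sigma^2=4\kappa L^2/n$, so
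\[
\E\|\bar W_T-\bar W_T'\|\le\Phi\triangleq\frac{4L\theta}n+2L\sqrt{\frac{2\kappa V}n}.
\]
With $\mathcal E\triangleq R-R_S$, it follows that $|\E\,\mathcal E(\bar W_T)|\le L\Phi$.

We bound $\nabla\mathcal E(\bar W_T)$ by a second-moment argument in the style of~\cite{BE,Lei}. Write $\nabla\mathcal E=\frac1n\sum_ig_i$, where $g_i(w)\triangleq\nabla R(w)-\nabla f(w,z_i)$. Each $g_i$ is bounded by $2L$ and is $2\beta$-Lipschitz, so $\ip{g_i}{g_j}$ is $8\beta L$-Lipschitz. Let $\bar W_T'$ be the output when $z_i$ is replaced by an independent copy. For $j\ne i$, integrating over $z_i$ gives $\E\ip{g_i(\bar W_T')}{g_j(\bar W_T')}=0$. Hence
\[
\E\|\nabla\mathcal E(\bar W_T)\|^2\le\frac{4L^2}n+8\beta L\Phi .
\]
The function $\mathcal E$ is $2L$-Lipschitz and $2\beta$-smooth. With $\delta=W_T-\bar W_T$, this gives
\[
|\mathcal E(W_T)-\mathcal E(\bar W_T)|\le\min\Big\{2L\|\delta\|,\ \frac{\|\nabla\mathcal E(\bar W_T)\|^2}{4\beta}+2\beta\|\delta\|^2\Big\}.
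\]
Taking expectations, $|\gen|\le3L\Phi+L^2/(\beta n)+C\min\{\beta\varrho^2,L\varrho\}$. The claim follows because $1/\beta\le\theta$. \qedwhite

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
We combine the Gaussian smoothing identity~\cite{NS} with the observation, used in~\cite{Shamir}, that a centered difference quotient is controlled by concentration of measure. Run ZoSS with the same randomness on two datasets that differ in entry $i$. Condition on the current iterates $w,w'$ and the selected examples $z,z'$, and put
\[
\varphi(U)\triangleq D(w,z,U)-D(w',z',U),\qquad v(U)\triangleq\nabla f(w+\mu U,z)-\nabla f(w'+\mu U,z').
\]
Then $\nabla\varphi(U)$ equals $v(U)$ for forward differences and $\frac12(v(U)+v(-U))$ for central differences. Let $\varphi_0\triangleq\varphi-\E\varphi$. The Gaussian Poincar\'e inequality gives $\E\varphi_0^2\le\E\|v\|^2$. Gaussian integration by parts gives $\E[\varphi_0U]=\E v$ and
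\[
\E[\varphi_0^2\|U\|^2]=d\,\E\varphi_0^2+2\E[\varphi_0\ip{\nabla\varphi}U]\le(d+2)\E\|v\|^2+\tfrac12\E[\varphi_0^2\|U\|^2].
\]
The difference of the two estimators is $\Delta^{(1)}+\Delta^{(2)}$, where
\[
\Delta^{(1)}\triangleq\frac1K\sum_k\varphi_0(U_k^t)U_k^t,\qquad\Delta^{(2)}\triangleq\frac{\E\varphi}K\sum_kU_k^t .
\]
Since $\kappa=1+(d+1)/K$, we obtain
\[
\E\Delta^{(1)}=\E v,\qquad\E\|\Delta^{(1)}\|^2\le\Big(1-\frac1K+\frac{2d+4}K\Big)\E\|v\|^2\le2\kappa\,\E\|v\|^2 .
\]
For central differences $\varphi$ is odd, so $\Delta^{(2)}=0$. For forward differences $\varphi(0)=0$, so $(\E\varphi)^2\le d\sup\|v\|^2$. Thus $\Delta^{(2)}$ is centered and $\E\|\Delta^{(2)}\|^2\le(d^2/K)\sup\|v\|^2$.

We always have $\|v\|\le2L$. If $z=z'$, we also have $\|v\|\le\beta\|w-w'\|$, and~\eqref{eq:coco} gives $\E\|v\|^2\le\beta\ip{\E v}{w-w'}$. Lemma~\ref{lem:rec} therefore applies to the difference of the two runs, with
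\[
a_t=\Delta^{(1)}\mathbf 1\{i_t\ne i\},\qquad h_t=\Delta^{(1)}\mathbf 1\{i_t=i\}+\Delta^{(2)},\qquad b=\frac{2L}n,\qquad\sigma^2=\frac{CL^2\Lambda}n .
\]
Here $\chi=0$ for central differences and $\chi=\beta^2d^2/K$ for forward differences. In both cases $\chi V\le1$. Multiplying the resulting stability bound by $L$ proves the theorem. \qedwhite

\end{document}
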